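\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,pifont,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rcen}{\mathcal{R}_{\mathrm{cen}}}
\newcommand{\Rloc}{\mathcal{R}_{\mathrm{loc}}}
\newcommand{\Renc}{\mathcal{R}_{\mathrm{enc}}}
\newcommand{\Rpoly}{\mathcal{R}_{\mathrm{enc}}^{\mathrm{poly}}}

\title{Oblivious Transfer Is Necessary and Sufficient\\ for Encrypted Bandits to Beat Local Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
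\maketitle

\begin{abstract}
Encryption has been proposed as a way to run contextual bandits on private data without the
regret that local differential privacy imposes. We determine which cryptography this requires
when users trust neither the server nor each other. For every finite bandit problem, and for
protocols whose number of rounds does not grow with the security parameter, there are only two
possibilities. If such a protocol for infinitely-often oblivious transfer exists, the minimax
regret equals that of a trusted server. Otherwise it equals that of local privacy, and
cryptography brings no improvement at all. For any polynomial number of rounds, regret
$o(d\sqrt{T}/\varepsilon)$ in linear bandits already implies infinitely-often oblivious transfer.
Both results follow from a general dichotomy. In every efficient two-party protocol, either what
the two parties can compute is independent given what they can both compute, or oblivious
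transfer can be extracted. The dichotomy applies to all finite private tasks. It also shows that
a constant-round secure protocol for any finite two-party functionality without a perfectly
secure protocol implies infinitely-often oblivious transfer.
\end{abstract}

\section{INTRODUCTION}

A contextual bandit algorithm personalizes a service using the features and the feedback of its
users, and these data are often sensitive. When the users trust the server, differential privacy
protects them at little cost: linear bandits in dimension $d$ can be solved with regret
$\widetilde O(d\sqrt T+d^{5/2}/\varepsilon)$ \citep{zhou26}. When they trust nobody, each of them
can randomize her own messages. This is local privacy, and it multiplies the leading term of the
regret by $1/\varepsilon$.

\citet{garcelon21} proposed to avoid the cost of local privacy through encryption. They ran an
optimistic algorithm under homomorphic encryption and obtained regret $\widetilde O(d\sqrt T)$.
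Their protocol is expensive, and it still relies on trust. A third party hands out a secret key,
and a server that obtains this key from a single user can read the data of everyone. Generic
secure computation removes the trust, but it is built on oblivious transfer (OT), a strong
primitive that does not follow from public-key encryption by black-box reductions
\citep{gertner00}. One could hope that a lighter tool gives at least part of the benefit. This
leads to the question we study:

\begin{center}
\emph{When nobody is trusted, which cryptography is needed to learn better than local privacy
allows? And how much better can one learn?}
\end{center}

The question is difficult because an encrypted message may determine the data it hides. Mutual
information and likelihood ratios then say nothing, and the usual lower bounds do not apply. To
show that an assumption is necessary, one must build the primitive from an arbitrary protocol of
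which only the regret and the privacy guarantee are known.

\medskip\noindent\textbf{Contributions.}
\textbf{1)} We prove a dichotomy for efficient two-party protocols (Thm.~\ref{thm:dichotomy}).
Either the two views are computationally independent given their common part, or OT exists.
\textbf{2)} We deduce that, without OT, a bounded-round cryptographic protocol for any finite task
can be replaced by an information-theoretic one with the same accuracy and the same privacy
parameters (Thm.~\ref{thm:local} and Cor.~\ref{cor:privacy}).
\textbf{3)} We determine the minimax regret of bounded-round encrypted bandits. It is the
trusted-server value if OT exists and the local value otherwise (Thm.~\ref{thm:main}). For
protocols with any number of rounds, we show that the absence of OT forces regret
$\Omega(d\sqrt T/\varepsilon)$ (Thm.~\ref{thm:poly}).
\textbf{4)} We show that OT is necessary for the bounded-round secure computation of every
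nontrivial finite two-party functionality (Cor.~\ref{cor:sfe}).
Throughout, the size of the task is fixed while the security parameter grows, and OT is secure
for infinitely many values of this parameter. Sec.~\ref{sec:discussion} discusses these
restrictions.

\medskip\noindent\textbf{Related work.}
Private linear bandits have been studied with a trusted server \citep{shariff18,zhou26}, under
local privacy \citep{zheng20,chen25}, and with cryptographic tools \citep{hannun19,garcelon21}.
The rate $d\sqrt T/\varepsilon$ is a known lower bound for sequential locally private algorithms
\citep{richard26}. What is new in Thm.~\ref{thm:poly} is that it applies to cryptographic
protocols. The idea of replacing a trusted curator by secure computation goes back to
\citet{dwork06} and \citet{beimel08}, and computational privacy was developed by
\citet{mironov09}.

\citet[Sec.~10]{vadhan17} asks for the minimal assumption under which computationally private
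protocols can outperform information-theoretic ones. The answers we know concern particular
two-party functions. Sufficiently accurate protocols imply OT for XOR and for functions that
embed it \citep{goyal16,haitner19}. For the inner product they imply key agreement
\citep{haitner22} and, at higher accuracy, OT \citep{haitner25}. These results allow parameters
that vary with the security parameter, so ours do not subsume them.

The closest work is the dichotomy of \citet{haitner18}: a protocol with one-bit outputs either
looks uncorrelated given its transcript, or implies infinitely-often \emph{key agreement}.
\citet{hmo18} applied it round by round to coin flipping. Our limit space is a version of their
near-optimal forecasters. We obtain OT in place of key agreement, and we treat entire views. That
nontrivial \emph{finite, ideal} correlations give OT is classical \citep{kilian00}. We borrow
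three further ideas: turning correlated samples into Gaussians \citep{witsenhausen75}, amplifying
weak OT \citep{damgard99,wullschleger07}, and describing protocols by martingales of beliefs
\citep{aumann86,basu22}.

\section{OBLIVIOUS TRANSFER}\label{sec:ot}

Algorithms are uniform and receive the security parameter $\kappa$ in unary. \emph{Efficient}
means probabilistic polynomial time, and a \emph{test} is an efficient algorithm with a one-bit
output. Its \emph{advantage} between two distributions is the absolute difference of its
acceptance probabilities. For an infinite set $I\subseteq\mathbb N$, a quantity is
\emph{negligible along $I$} if it is $O(\kappa^{-k})$ on $I$ for every $k$. As in
\citet{garcelon21}, parties are honest but curious. The \emph{view} of a party consists of its
random tape, its inputs and the messages it has received.

\begin{definition}
An efficient protocol in which Alice holds bits $x_0,x_1$ and Bob holds a bit $c$ is an
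\emph{oblivious transfer along $I$} if the following are negligible along $I$:
\begin{itemize}[nosep]
\item the probability that Bob does not output $x_c$;
\item the advantage of each test between Alice's views for $c=0$ and $c=1$, for fixed $x_0,x_1$;
\item the advantage of each test between Bob's views for $x_{1-c}=0$ and $x_{1-c}=1$, for fixed
$c,x_c$.
\end{itemize}
\end{definition}

We say that \emph{io-OT exists} if there is an OT along some infinite set. We say that
\emph{bounded-round io-OT exists} if, in addition, its number of rounds does not depend on
$\kappa$. Our proofs use one cryptographic theorem from the literature, and only for upper bounds.

\begin{theorem}[\citealp{gmw87}; see {\citealp[Ch.~7]{goldreich04}}]\label{thm:gmw}
Fix a number of parties and a finite sequence of Boolean circuits that may toss fair coins, read
private inputs, write private outputs and pass on a hidden state. Given an OT along $I$, an
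efficient protocol evaluates these circuits so that the view of any coalition can be efficiently
simulated from its own inputs and outputs. The error, and the advantage of each test against the
simulation, are negligible along $I$. The protocol consists of a fixed number of messages and of
calls to the OT, all with the same $\kappa$.
\end{theorem}

\section{CONTEXTUAL BANDIT WITHOUT TRUST}\label{sec:model}

\textbf{Protocols.}
Most of our arguments do not use the bandit structure, so we define protocols in general. There
are $n\ge2$ parties with independent random tapes, and a finite schedule of steps. In an
\emph{input step}, one party reads a symbol from a finite alphabet. In an \emph{output step}, one
party privately writes such a symbol. In a \emph{message step}, one party sends strings to other
parties. In a \emph{conversation step}, the parties exchange messages for polynomially many
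rounds. The number of parties, the schedule and the alphabets do not depend on $\kappa$. Every
message and output is a polynomial-time function of the view of its author. A protocol is
\emph{bounded-round} if it has no conversation step.

We write $V_{i,\ell}$ for the view of party $i$ after step $\ell$, and $V_{-i,\ell}$ for the tuple
of all other views. The \emph{history} $H_{i,\ell}$ lists the inputs and outputs of party $i$ so
far. We drop $\ell$ at the end of the protocol and set $H=(H_i)_i$.

An \emph{environment} $\mu$ draws each input from a law that may depend on all earlier inputs and
outputs. We pad the input alphabets with unused symbols so that their sizes are powers of two. The
\emph{reference execution} is the one with independent uniform inputs. With respect to it, the
execution in $\mu$ has density
\begin{equation}\label{eq:density}
w_\mu(H)=\prod_{\text{input steps}}(\text{size of the alphabet})\cdot
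\mu(\text{symbol read}\mid\text{earlier inputs and outputs}).
\end{equation}
This density does not depend on the protocol or on $\kappa$, and is bounded uniformly in $\mu$.

\medskip\noindent\textbf{Bandits.}
The parties are a server and $T$ users. For $t=1,\dots,T$, user $t$ reads a context
$s_t=(s_{t,a})_{a\in[K]}$, outputs an action $a_t$ and reads a reward $r_t$. Any communication may
take place before, between and after these steps. A \emph{finite bandit problem} specifies $T$, a
finite set of contexts with $s_{t,a}$ in the unit ball of $\mathbb R^d$, a finite set of rewards in
$[-1,1]$, and a family of environments. Each environment has a parameter $\theta$ with
$\|\theta\|_2\le1$, and $r_t$ has conditional mean $\langle s_{t,a_t},\theta\rangle$. The regret is
\[
R_T=\E\sum_{t=1}^T\Big(\max_a\langle s_{t,a},\theta\rangle-\langle s_{t,a_t},\theta\rangle\Big).
\]

A \emph{data set} fixes a context and a reward for each arm, for every user. It acts as a
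deterministic environment. Two data sets are \emph{$i$-neighbors} if they differ only for user
$i$. A random variable is \emph{private for $i$} if its laws under any $i$-neighbors $\mu,\mu'$
satisfy $P_\mu(S)\le e^\varepsilon P_{\mu'}(S)+\delta$ for all events $S$. We compare three models.

\begin{itemize}[leftmargin=*]
\item \textsl{Central.} A trusted algorithm sees all inputs and chooses the actions. For every
$i$, the tuple $(a_t)_{t\neq i}$ must be private for $i$. This is joint differential privacy.

\item \textsl{Local.} In a \emph{local protocol}, the parties post finitely many public messages
from finite alphabets. Each message or output is drawn from a law, with arbitrary real
probabilities, that depends only on the history of its author and the messages posted so far. The
transcript must be private for every user. This is the fully interactive local model
\citep{joseph19}.

\item \textsl{Encrypted.} The parties run an efficient protocol. It is \emph{private along $I$} if
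for every user $i$, all $i$-neighbors $\mu,\mu'$ and every test $\D$,
\begin{equation}\label{eq:cdp}
\limsup_{\kappa\in I}\Big[P_\mu\big(\D(V_{-i})=1\big)-e^\varepsilon
P_{\mu'}\big(\D(V_{-i})=1\big)\Big]\le\delta .
\end{equation}
\end{itemize}

The last two models protect each user against the server and all other users together. They
differ in that the adversary in~\eqref{eq:cdp} is efficient. Let $\Rcen$ and $\Rloc$ be the infima
of the worst-case regret in the first two models. Let $\Renc$ be the infimum of
$\limsup_{\kappa\in I}\sup_\mu R_T$ over infinite sets $I$ and bounded-round protocols that are
private along $I$. Let $\Rpoly$ be the same infimum with conversation steps allowed.

\section{REMOVING CRYPTOGRAPHY FROM A PROTOCOL}\label{sec:reduction}

We show in four steps that, unless OT exists, an efficient protocol can be turned into a local
one. We first pass to a probability space in which efficient knowledge is a $\sigma$-algebra. We
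then show that, without OT, each party knows what the others believe about it. These beliefs can
therefore be published, and they form the transcript of the local protocol.

\medskip\noindent\textbf{Step \ding{182}: The Limit Space}\\[.05in]
Let $\omega$ be an infinite tape of fair bits. A \emph{variable} $W$ is a deterministic
polynomial-time function of $1^\kappa$ and $\omega$. The views and histories of a reference
execution are variables, and so are those of several independent executions. For a test $\D$, let
$[\D,W]_\kappa\in[0,1]$ be the probability, given $\omega$, that $\D$ accepts $W$.

There are countably many pairs $(\D,W)$, so the array $([\D,W]_\kappa)_{\D,W}$ is a random point
of a compact metrizable space. Every infinite set of security parameters thus has an infinite
subset $I$ along which the array converges in law. We call the limit $(\Omega,\PP)$ the
\emph{limit space along $I$} and write $[\D,W]$ for its coordinates. We define
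\[
\F(W)=\sigma\big([\D,W]:\D\text{ a test}\big),
\]
completed with the null sets. This is what can be efficiently computed from $W$.

\begin{proposition}\label{prop:limit}
The following hold in the limit space.
\begin{enumerate}[label=(\alph*),nosep]
\item If $W'$ is a polynomial-time function of $W$, then $\F(W')\subseteq\F(W)$.
\item Every $\F(W)$-measurable $f:\Omega\to[0,1]$ is an $L^2$-limit of coordinates $[\D,W]$.
\item A variable $X$ with values in a fixed finite set has an $\F(X)$-measurable limit, also
written $X$. For every function $\psi$ we have
$\E[\psi(X)\,[\D,W]]=\lim_{\kappa\in I}\E[\psi(X)\,\D(W)]$.
\item If $Z$ is independent of $(U,W)$ for every $\kappa$, then $\F(Z)$ and $\F(U,W)$ are
independent, and $\E[h\mid\F(W,Z)]=\E[h\mid\F(W)]$ for all $h\in L^2(\F(U))$.
\end{enumerate}
\end{proposition}

The proof is in App.~\ref{app:limit}. For an environment $\mu$, let $\PP_\mu$ be the measure on
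$\Omega$ with density $w_\mu(H)$. By (c), the mean of $[\D,V_{-i}]$ under $\PP_\mu$ is the limit of
$P_\mu(\D(V_{-i})=1)$. By (b), condition~\eqref{eq:cdp} then becomes ordinary differential privacy:
\begin{equation}\label{eq:limitdp}
\PP_\mu(S)\le e^\varepsilon\,\PP_{\mu'}(S)+\delta\qquad\text{for all }S\in\F(V_{-i}).
\end{equation}

\medskip\noindent\textbf{Step \ding{183}: Correlation Gives Oblivious Transfer}\\[.05in]
Write $\mathsf P_W=\E[\,\cdot\mid\F(W)]$ for the orthogonal projection onto $L^2(\F(W))$. The next
theorem is the core of the paper.

\begin{theorem}\label{thm:dichotomy}
Let $A$ and $B$ be the views in an efficient two-party protocol without inputs. If
$\mathsf P_A\mathsf P_B\ne\mathsf P_B\mathsf P_A$ in the limit space along $I$, then there is an OT
along $I$. Its number of rounds exceeds that of the protocol by an absolute constant.
\end{theorem}

The two projections commute exactly when $\F(A)$ and $\F(B)$ are independent given
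$\F(A)\cap\F(B)$. The criterion is sharp: in an OT run on random inputs, $f=(-1)^{x_0}$ satisfies
$\mathsf P_A\mathsf P_Bf=f/2$, which is impossible for commuting projections.

The proof is in App.~\ref{app:dichotomy}, and its idea is as follows. If the projections do not
commute, $\mathsf P_A\mathsf P_B\mathsf P_A$ has a spectral value $\rho^2\in(0,1)$. So Alice can
compute a number $X$ and Bob a number $Y$ such that his best estimate of $X$ is about $\rho Y$,
and her best estimate of $Y$ is about $\rho X$. This only controls conditional means. However, sums
over many executions are conditionally Gaussian, so their means control their whole conditional
laws. The parties thus obtain Gaussian vectors $F,G\in\mathbb R^2$ with correlation $\rho$, and
neither knows more about the other vector than its own vector tells it. They keep the sample only
if $F$ is near a corner $(\pm L,\pm L)$ and $G$ is near one of $(\pm L,0)$, $(0,\pm L)$. Bob then
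knows the sign of one coordinate of $F$ and not of the other, and Alice does not know which.

\medskip\noindent\textbf{Step \ding{184}: Beliefs Are Public}\\[.05in]
Consider the reference execution of an $n$-party protocol in a limit space. The \emph{belief} of
the other parties about party $i$ after step $\ell$, and the list of all beliefs so far, are
\[
p_{i,\ell}(h)=\PP\big(H_{i,\ell}=h\mid\F(V_{-i,\ell})\big),\qquad
\Pi_\ell=(p_{i,\ell'})_{i\le n,\ \ell'\le\ell}.
\]

\begin{proposition}\label{prop:beliefs}
Assume that io-OT does not exist, or that the protocol is bounded-round and bounded-round io-OT
does not exist. Then, for every $\ell$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Pi_\ell$ is $\F(V_{-k,\ell})$-measurable for every party $k$.
\item Given $\Pi_\ell$, the histories $H_{i,\ell}$ are independent, with laws $p_{i,\ell}$.
\item If step $\ell+1$ is an input, output or message step of party $i$, then
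$p_{k,\ell+1}=p_{k,\ell}$ for all $k\ne i$. In an input step, $p_{i,\ell+1}$ is the product of
$p_{i,\ell}$ and the uniform law. In an output step, $p_{i,\ell+1}$ has marginal $p_{i,\ell}$. In a
message step, $\E[p_{i,\ell+1}\mid\Pi_\ell]=p_{i,\ell}$.
\end{enumerate}
\end{proposition}

\medskip\noindent\textbf{Step \ding{185}: The Local Protocol}\\[.05in]
In a bounded-round protocol, only the belief about the active party moves at each step. That party
can reproduce the move by posting one randomized message. Let $\pi=\bigotimes_ip_i$ be the law of
$H$ given the final list of beliefs $\Pi$.

\begin{theorem}\label{thm:local}
Assume that bounded-round io-OT does not exist. Fix a bounded-round protocol, a limit space, and a
bounded Borel function $\varphi$ from laws on histories to $\mathbb R^k$. There is a local protocol
with the same input and output steps such that, in its reference execution, $H$ has the same law as
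in the limit space, and the law $\pi^*$ of $H$ given the transcript satisfies
$\E\varphi(\pi^*)=\E\varphi(\pi)$.
\end{theorem}

\begin{corollary}\label{cor:privacy}
Assume that bounded-round io-OT does not exist. Let a bounded-round protocol satisfy
\eqref{eq:cdp} for all tests, for each tuple $(i,\mu,\mu',\varepsilon,\delta)$ in a finite list.
Then there are an infinite set $I'\subseteq I$ and a local protocol with two properties. In every
environment, its law of $H$ is the limit along $I'$ of that of the given protocol. For each tuple
in the list, the laws of its transcript satisfy $P_\mu(S)\le e^\varepsilon P_{\mu'}(S)+\delta$ for
all $S$.
\end{corollary}

The results of Steps \ding{184} and \ding{185} are proved in App.~\ref{app:local}.

\section{THEORETICAL GUARANTEES}\label{sec:regret}

We can now determine what encryption is worth in a bandit problem. The proofs are in
App.~\ref{app:regret}.

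\begin{theorem}\label{thm:main}
For every finite bandit problem, every $\varepsilon\ge0$ and every $\delta>0$,
\[
\Renc=\begin{cases}\Rcen&\text{if bounded-round io-OT exists,}\\ \Rloc&\text{otherwise.}\end{cases}
\]
\end{theorem}

No constant or logarithmic factor is lost. Suppose that a bounded-round protocol improves on the
local minimax regret by any positive amount, on a single problem. Then OT exists, and the regret of
a trusted server can be approached on every problem.

For protocols with more rounds we prove a lower bound directly. The \emph{two-armed problem} has
arms $a\in\{\pm1\}$ and rewards in $\{\pm1\}$. Its features are $s_{t,a}=a\,\mathbf e_{j_t}$, where
the $j_t$ are independent and uniform in $[d]$, and $\theta$ ranges over the unit ball.

\begin{theorem}\label{thm:poly}
If io-OT exists, then $\Rpoly=\Rcen$ for every finite bandit problem, every $\varepsilon\ge0$ and
every $\delta>0$. If io-OT does not exist, then for $0<\varepsilon\le1$ and
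$0\le\delta\le\varepsilon^2/d$ the two-armed problem satisfies
\[
\Rpoly\ge\frac1{14}\min\Big\{\frac{T}{\sqrt d},\ \frac{d\sqrt T}{\varepsilon}\Big\}.
\]
\end{theorem}

To compare the two cases, take $T\ge d^3/\varepsilon^2$ and $\delta=1/T$. The jointly private
algorithm of \citet{zhou26} has regret
$\widetilde O(d\sqrt T+d^{5/2}\sqrt{\log(2/\delta)}/\varepsilon)=\widetilde O(d\sqrt T)$. With OT,
the rate of \citet{garcelon21} is therefore attainable with no trusted party. Without OT, every
protocol has regret at least $d\sqrt T/(14\varepsilon)$.

\section{DISCUSSION AND EXTENSIONS}\label{sec:discussion}

\textbf{Other private tasks.}
Cor.~\ref{cor:privacy} makes no reference to regret, and it allows any neighboring relation. It
covers estimation, learning, episodic reinforcement learning and two-party analysis of databases,
with any utility that depends on the inputs and outputs. For finite tasks and bounded-round
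protocols, this answers the question of \citet{vadhan17}: the minimal assumption is OT.

\medskip\noindent\textbf{Secure function evaluation.}
A finite two-party functionality maps a pair of inputs to a possibly random pair of outputs. A
protocol computes it \emph{securely along $I$} if its outputs have the right law and each view can
be efficiently simulated from that party's input and output, jointly with both outputs. Here the
error and the advantage of each test need only vanish along $I$. A local protocol is
\emph{perfectly secure} if its outputs have exactly the right law and, for each party, the law of
the transcript given both histories depends only on that party's history.

\begin{corollary}\label{cor:sfe}
If a finite two-party functionality has a bounded-round protocol that is secure along an infinite
set, then either it has a perfectly secure protocol or bounded-round io-OT exists.
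\end{corollary}

The proof is in App.~\ref{app:sfe}. Necessity of OT was known, with no restriction on rounds, for
deterministic functions in which one party receives the output \citep{beimel99} and for complete
functionalities \citep{kilian91,kilian00}. Cor.~\ref{cor:sfe} also covers the functionalities that
are neither complete nor trivial. The standard example \citep{kushilevitz92} gives both parties the
entry, selected by their inputs, of the matrix
\[
\begin{pmatrix}1&1&2\\4&0&2\\4&3&3\end{pmatrix}.
\]
To our knowledge, only black-box separations were available for such functions \citep{mahmoody14}.

\medskip\noindent\textbf{Limitations.}
First, the OT we extract is secure for infinitely many $\kappa$, like the key agreement of
\citet{haitner18}, and we give no bound on the exponent of its running time. Second, $T$ and $d$
are arbitrary but fixed as $\kappa$ grows. This covers schemes whose security level can be chosen
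independently of the horizon, but not schemes that tie the two together. Third, the exact
equality with $\Rloc$ requires a number of rounds independent of $\kappa$, although this number may
depend on $T$ and $d$ in any way. Fourth, we do not claim that OT is needed under weaker threats,
such as a server acting alone, or when a trusted party distributes keys. Finally, our upper bounds
keep users online after their own round. The lower bounds hold even with this freedom.

\section{CONCLUSION}

When nobody is trusted, the benefit of bounded-round encryption in contextual bandits is all or
nothing. Oblivious transfer gives the regret of a trusted server, and without it nothing improves
on local privacy. The reason is that any computational correlation beyond shared knowledge can be
distilled into OT. We do not know whether Thm.~\ref{thm:local} extends to polynomially many rounds,
or whether Thm.~\ref{thm:dichotomy} has a version with inverse-polynomial precision.

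\appendix

\section{THE LIMIT SPACE}\label{app:limit}

\begin{proof}[Proof of Prop.~\ref{prop:limit}]
Convergence in law preserves independence, equality in law, and any identity between continuous
functions of the coordinates that holds for every $\kappa$.

(a) A test of $W'$ is also a test of $W$. So each coordinate $[\D,W']$ equals some $[\D',W]$.

(b) The function $f$ is an $L^2$-limit of continuous $[0,1]$-valued functions of finitely many
coordinates $[\D_1,W],\dots,[\D_k,W]$. Each of these is a uniform limit of Bernstein polynomials
with dyadic coefficients in $[0,1]$. Such a polynomial is the acceptance probability of a test: run
each $\D_j$ a fixed number of times, and accept with the probability given by the coefficient that
the counts select.

(c) The tests ``is the input equal to $x$?'' give coordinates in $\{0,1\}$ that sum to one. The
same holds in the limit, and this defines $X$ on $\Omega$. The formula follows from convergence in
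law. Functional relations between finite-valued variables are preserved for the same reason.

(d) Independence passes to the limit. Given a test $\D$ of $(W,Z)$, let $\D'$ be the test of $W$
that samples $Z$ by itself and runs $\D$. The identity
\[
\E\big[g\,[\D,(W,Z)]\big]=\E\big[g\,[\D',W]\big]
\]
holds for every $\kappa$ when $g$ is a coordinate of $(U,W)$. Hence it holds in the limit, and by
(b) it extends to all $g\in L^2(\F(U,W))$. Take $g=h-\E[h\mid\F(W)]$. The right side vanishes, so
by (b) $g$ is orthogonal to $L^2(\F(W,Z))$. Since $\F(W)\subseteq\F(W,Z)$, the claim follows.
\end{proof}

\section{EXTRACTING OBLIVIOUS TRANSFER}\label{app:dichotomy}

This appendix proves Thm.~\ref{thm:dichotomy}. Norms are those of $L^2(\Omega)$.

\subsection{A Correlated Pair}

Let $M=\mathsf P_A\mathsf P_B\mathsf P_A$. It is self-adjoint, with spectrum in $[0,1]$. The
operator $N=(\mathrm{Id}-\mathsf P_A)\mathsf P_B\mathsf P_A$ satisfies $N^*N=M-M^2$. If the spectrum
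of $M$ were contained in $\{0,1\}$, then $N=0$. So $\mathsf P_B\mathsf P_A=M$ would be self-adjoint
and the projections would commute. Hence $M$ has a spectral value $\rho^2$ with $0<\rho<1$, which
we fix.

\begin{lemma}\label{lem:pair}
Let $\eta>0$. The parties can append fresh coins to their views, obtaining $A'$ and $B'$, and
compute finite-valued real variables $X$ from $A'$ and $Y$ from $B'$, such that in the limit space
$\E X=\E Y=0$ and
\[
\big|\|X\|-1\big|,\quad\big|\|Y\|-1\big|,\quad\|\mathsf P_{B'}X-\rho Y\|,\quad
\|\mathsf P_{A'}Y-\rho X\|\quad\text{are all at most }\eta .
\]
\end{lemma}

\begin{proof}
The operator $M$ fixes constants and vanishes on the orthogonal complement of $L^2(\F(A))$. So
$\rho^2$ is in the spectrum of its restriction to the centered elements of $L^2(\F(A))$. There are
thus centered unit vectors $f\in L^2(\F(A))$ with $\|Mf-\rho^2f\|$ arbitrarily small. Put
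$g=\mathsf P_Bf/\rho$. Then $g$ is centered, $\|g\|^2=\langle Mf,f\rangle/\rho^2$ is arbitrarily
close to $1$, and $\mathsf P_Ag=Mf/\rho$ is arbitrarily close to $\rho f$.

By truncation and Prop.~\ref{prop:limit}(b), $f$ is arbitrarily close to $\alpha+\beta[\D,A]$ for
some reals $\alpha,\beta$ and some test $\D$. Alice runs $\D$ on her view $J$ times with fresh
coins, and sets $X=\alpha+\beta\cdot(\text{fraction of acceptances})$. The bound
$\E(X-\alpha-\beta[\D,A])^2\le\beta^2/J$ holds for every $\kappa$, hence in the limit. So
$\|X-f\|$ can be made arbitrarily small, and subtracting from $X$ its limiting mean does not
increase it. Bob obtains $Y$ from $g$ in the same way. By Prop.~\ref{prop:limit}(d),
$\mathsf P_{B'}f=\mathsf P_Bf=\rho g$ and $\mathsf P_{A'}g=\mathsf P_Ag$. The lemma follows because
projections are contractions.
\end{proof}

The real constants above need not be computable. Every decision below is a function of a fixed
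number of acceptance counts, so it is given by a finite table.

\subsection{Gaussian Sums}

A \emph{trial} consists of $2m$ independent copies of the protocol of Lem.~\ref{lem:pair}, run in
parallel and indexed by $(b,k)\in\{0,1\}\times[m]$. Let $\mathbf A$ and $\mathbf B$ be the two views
of the whole trial, and set
\[
F_b=\frac1{\sqrt m}\sum_{k}X_{b,k},\qquad G_b=\frac1{\sqrt m}\sum_kY_{b,k}.
\]
Let $(F^*_0,G^*_0)$ and $(F^*_1,G^*_1)$ be two independent pairs of standard Gaussians, each with
correlation $\rho$. A \emph{step function} on $\mathbb R^2$ is a finite linear combination of
indicators of rectangles.

\begin{lemma}\label{lem:clt}
Let $\phi,\psi$ be step functions. As $m\to\infty$ and then $\eta\to0$, we have
$\E[\phi(F)\psi(G)]\to\E[\phi(F^*)\psi(G^*)]$ and
\[
\E\big|\mathsf P_{\mathbf B}[\phi(F)\psi(G)]\big|\to\E\big|\E[\phi(F^*)\psi(G^*)\mid G^*]\big| .
\]
The same holds with $\mathsf P_{\mathbf A}$ and conditioning on $F^*$.
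\end{lemma}

\begin{proof}
Apply Prop.~\ref{prop:limit}(d) with $U=X_{b,k}$ and $W=B'_{b,k}$, and let $Z$ consist of both
views of all other copies. The law of $X_{b,k}$ given $\F(\mathbf B)$ and all other $X_{b',k'}$ is
therefore its law given $\F(B'_{b,k})$. So the $X_{b,k}$ are independent given $\F(\mathbf B)$.
Moreover, the arrays of coordinates of the different copies are i.i.d., with a law that does not
depend on $m$. Write $F_b=\rho G_b+E_b+Z_b$, where
\[
E_b=\frac1{\sqrt m}\sum_k\big(\mathsf P_{B'_{b,k}}X_{b,k}-\rho Y_{b,k}\big),\qquad
Z_b=\frac1{\sqrt m}\sum_k\big(X_{b,k}-\mathsf P_{B'_{b,k}}X_{b,k}\big).
\]
The variables $G_b$ and $E_b$ are $\F(\mathbf B)$-measurable. The terms of $E_b$ are independent and
centered, so $\|E_b\|\le\eta$. Given $\F(\mathbf B)$, the terms of $Z_b$ are independent, centered
and bounded by $2\|X\|_\infty/\sqrt m$. By the law of large numbers, the conditional variance of
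$Z_b$ tends in probability to $\|X\|^2-\|\mathsf P_{B'}X\|^2=1-\rho^2+O(\eta)$.

By the Berry--Esseen theorem, the Kolmogorov distance between the conditional law of $F_b$ and
$\mathcal N(\rho G_b,1-\rho^2)$ thus tends to zero in mean, as $m\to\infty$ and then $\eta\to0$.
Since $F_0$ and $F_1$ are conditionally independent,
$\mathsf P_{\mathbf B}\phi(F)-\bar\phi(G)\to0$ in $L^1$, where
$\bar\phi(g)=\E[\phi(F^*)\mid G^*=g]$. By the central limit theorem, $G$ converges in law to $G^*$.
Both claims follow because $\bar\phi\psi$ is bounded and continuous almost everywhere. The argument
for $\mathsf P_{\mathbf A}$ is symmetric.
\end{proof}

\subsection{A Weak Transfer}

Fix $0<\tau<L$. Alice \emph{accepts} if $|F_0|,|F_1|\in[L,L+\tau]$, and she sets
$x_b=\one\{F_b<0\}$. Bob \emph{accepts} if $|G_c|\in[L,L+\tau]$ and $|G_{1-c}|\le\tau$ for some $c$.
This $c$ is unique, and he sets $y=\one\{G_c<0\}$. Let $\chi$ be the indicator that both accept.

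\begin{lemma}\label{lem:weak}
For every $\gamma>0$ there are $L,\tau,\eta,m$ such that, in the limit space, each of
\[
\E\big[\chi\one\{y\ne x_c\}\big],\qquad
\E\big|\mathsf P_{\mathbf B}[\chi(-1)^{x_0+x_1}]\big|,\qquad
\E\big|\mathsf P_{\mathbf A}[\chi(-1)^{c}]\big|
\]
is strictly less than $\gamma\,\E\chi$.
\end{lemma}

\begin{proof}
By Lem.~\ref{lem:clt}, it suffices to find $L$ and $\tau$ for which the strict inequalities hold
for $(F^*,G^*)$. There $\E\chi>0$. Let $\lambda=\rho/(1-\rho^2)$. The joint density at
$(f,g)\in\mathbb R^2\times\mathbb R^2$ is proportional to
\[
\exp\Big(-\frac{|f|^2+|g|^2}{2(1-\rho^2)}+\lambda\langle f,g\rangle\Big).
\]
Fix a value $g$ that Bob accepts. Alice's acceptance region is invariant under sign changes. On it,
changing the sign of $f_c$ from that of $g_c$ to the opposite one multiplies the density by at most
$e^{-2\lambda L^2}$. So the first quantity is at most $e^{-2\lambda L^2}\E\chi$. Changing the sign
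of $f_{1-c}$ flips $x_0+x_1$ modulo $2$, and changes the log-density by at most
$2\lambda\tau(L+\tau)$. So the second quantity is at most $2\lambda\tau(L+\tau)\E\chi$.

Now fix a value $f$ that Alice accepts. By sign symmetry we may assume $f_0,f_1>0$. Exchanging
$g_0$ and $g_1$ preserves Bob's region and flips $c$. It changes the log-density by
$\lambda|f_0-f_1||g_0-g_1|\le\lambda\tau(L+2\tau)$. So the third quantity is at most
$\lambda\tau(L+2\tau)\E\chi$. Take $L$ large and then $\tau$ small.
\end{proof}

Amplification is easier with a symmetric form of OT. In an \emph{AND protocol}, Alice and Bob have
input bits $u$ and $v$, and output bits $a$ and $b$. The \emph{error bit} is $a\oplus b\oplus uv$.
The \emph{extended view} of a party is its view together with the error bit. A test \emph{attacks}
the protocol by distinguishing the extended views of one party for the two values of the other
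party's input, its own input being fixed.

\begin{lemma}\label{lem:and}
There is an AND protocol for which the error probability, and the advantage of each attacking test,
have $\limsup$ at most $1/300$ along $I$.
\end{lemma}

\begin{proof}
Take $\gamma=1/1200$ in Lem.~\ref{lem:weak}. The parties run $\kappa$ trials in parallel, announce
which ones they accept, and keep the first that both accept. Since $\E\chi>0$ in the limit, there
is such a trial with probability $1-o(1)$. Otherwise they use default values. Alice sets
$u_0=x_0\oplus x_1$ and sends $u'=u\oplus u_0$. Bob sends $v'=v\oplus c$. They output
$a=x_0\oplus uv'$ and $b=y\oplus u'c$. As $x_c=x_0\oplus u_0c$, the error bit is $y\oplus x_c$. It
equals one with probability at most $\gamma+o(1)$.

Let $\D$ be a test of Bob's view before $u'$ is sent. Define a test $\D'$ of one trial as follows.
It samples $\kappa$ trials, substitutes its input for Bob's view in the first trial that both
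accept, and runs $\D$. Then
\[
\E\big[(-1)^{u_0}\D\big]=\frac{\E\big[\chi(-1)^{x_0+x_1}\D'(\mathbf B)\big]}{\E\chi}+o(1).
\]
By Prop.~\ref{prop:limit}(c) and Lem.~\ref{lem:weak}, this is at most $\gamma+o(1)$ in absolute
value. A test that also reads $u'$ consists of two such tests $\D_0,\D_1$, and its advantage between
$u=0$ and $u=1$ is $|\E[(-1)^{u_0}(\D_0-\D_1)]|\le2\gamma+o(1)$. Reading the error bit adds at most
$2\gamma+o(1)$. The argument for Alice's view is the same, with $c$ in place of $u_0$.
\end{proof}

\subsection{Amplification}

The next lemma is a special case of OT amplification \citep{damgard99,wullschleger07}, and its
proof uses the argument of \citet{levin87} for the XOR lemma. We include the proof to show that it
works along an arbitrary set $I$ and preserves bounded rounds.

\begin{lemma}\label{lem:amplify}
An AND protocol as in Lem.~\ref{lem:and} yields, with one more message, an AND protocol whose error
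probability and attack advantages are negligible along $I$.
\end{lemma}

\begin{proof}
Call the given protocol level $0$, and define level $j+1$ from level $j$. The parties split their
inputs uniformly as $u=u_1\oplus u_2$ and $v=v_1\oplus v_2$. For each of the four pairs $(u_k,v_l)$
they run level $j$ three times, obtaining $(a^s,b^s)_{s\le3}$. Alice keeps $a^1$ and sends the
corrections $a^1\oplus a^s$. Bob keeps the majority of the bits $b^s\oplus a^1\oplus a^s$. Each
party outputs the XOR of the four bits it kept.

If $q_j$ is the largest error probability at level $j$, then $q_{j+1}\le12q_j^2$. We use level
$J=\lceil\log_2\kappa\rceil$. It makes polynomially many calls to level $0$, and $q_J\le2^{-\kappa}$
for large $\kappa\in I$. These calls can run in parallel. Alice's corrections at all levels depend
only on her outputs at level $0$, so they fit in one final message.

We treat attacks on Bob's view; the argument for Alice's view is the same. Fix $\kappa$, and let an
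attack now be an input $v$ together with a probabilistic circuit. Each correction is determined by
Bob's outputs and the error bits of the calls, and the new error bit is determined by the old ones.
So Bob's extended view at level $j+1$ is computable from $(v_1,v_2)$ and two \emph{blocks}. Block
$k$ consists of his extended views in the six calls where Alice uses $u_k$.

Consider an attack $\D$ on level $j+1$ with advantage at least $\alpha$. One of the two splittings
of $v$ retains this advantage, and we fix it. Let $Q_0,Q_1$ be the laws of a block when Alice's
input is $0,1$. Put $h(z)=\int P(\D(z,z')=1)\,d(Q_1-Q_0)(z')\in[-1,1]$. Then
\[
\Big|\int h\,d(Q_1-Q_0)\Big|\ge2\alpha .
\]
A circuit with advantage $\beta$ between $Q_0$ and $Q_1$ gives, through one of six hybrids, an attack
on level $j$ with advantage $\beta/6$. We obtain such a circuit in two ways.

\emph{(i)} One of $|\int h\,dQ_0|$ and $|\int h\,dQ_1|$ is at least $\alpha$. Sampling the first
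block gives an attack on level $j$ with advantage $\alpha/6$ and one call to $\D$.

\emph{(ii)} Suppose that $(Q_0+Q_1)(|h|>\sqrt\alpha)\ge\alpha/4$. Then with probability at least
$\alpha/8$, a sample $z$ from $(Q_0+Q_1)/2$ gives a circuit $\D(z,\cdot)$ with advantage
$\sqrt\alpha$. Otherwise, on input $z$, estimate $h(z)$ from $\lceil64/\alpha^2\rceil$ samples of
each law, with mean absolute error at most $\alpha/8$. Clip the estimate to
$[-\sqrt\alpha,\sqrt\alpha]$ and call it $\hat h$. Then
\[
\Big|\int\E\hat h\,d(Q_1-Q_0)\Big|\ge2\alpha-\frac\alpha4-2\cdot\frac\alpha8=\frac{3\alpha}2 .
\]
Accepting with probability $\frac12+\hat h/(2\sqrt\alpha)$, rounded to a dyadic number, has
advantage at least $\sqrt\alpha/2$. In both cases we get an attack on level $j$ with advantage
$\sqrt\alpha/12$ and $O(\alpha^{-2})$ calls to $\D$.

If the finitely many choices are made at random, (i) succeeds with constant probability and (ii)
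with probability $\Omega(\alpha)$. Let $\alpha_j=2^{-2^j}/144$, so that $\alpha_0=1/288$ and
$\sqrt{\alpha_{j+1}}/12=\alpha_j$. Suppose that a test attacks level $J$ with advantage $\kappa^{-k}$
for infinitely many $\kappa\in I$. Let $j$ be the least index with $\alpha_j\le\kappa^{-k}6^{-J}$.
For large $\kappa$ we have $j\le J$, and $1/\alpha_j$ is polynomial in $\kappa$. Apply (i) from level
$J$ down to level $j$, and (ii) from there down to level $0$. Since
$\prod_{l\le j}\alpha_l^{-1}=\alpha_j^{-O(1)}$, this takes polynomial time. With inverse-polynomial
probability it produces an attack on level $0$ with advantage at least $1/288$.

Repeat this polynomially many times, estimate the advantage of each candidate by sampling, and
complement the candidates whose estimated sign is negative. For each $v$, keep the best candidate.
For one of the two values of $v$, this uniform test has advantage at least $1/288-o(1)$ for
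infinitely many $\kappa\in I$. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:dichotomy}]
Given OT inputs $(x_0,x_1)$ and $c$, run the AND protocol of Lem.~\ref{lem:amplify} on
$u=x_0\oplus x_1$ and $v=c$. Alice sends $a\oplus x_0$, and Bob outputs $b\oplus a\oplus x_0$. Except
with negligible probability this is $x_c$, and the last message equals $b\oplus x_c$. So for fixed
$c$ and $x_c$, Bob's view hides $x_{1-c}$. Alice receives nothing new, so her view hides $c$. All
copies of the original protocol run in parallel, followed by a constant number of messages.
\end{proof}

\section{PUBLIC BELIEFS AND THE LOCAL PROTOCOL}\label{app:local}

\begin{proof}[Proof of Prop.~\ref{prop:beliefs}]
(a) Let Alice play party $i$ and let Bob play all the others, up to step $\ell$, each drawing the
uniform inputs locally. Their views are equivalent to $A=V_{i,\ell}$ and $B=V_{-i,\ell}$. By
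Thm.~\ref{thm:dichotomy}, $\mathsf P_A$ and $\mathsf P_B$ commute. The function
$f=\one\{H_{i,\ell}=h\}$ is $\F(A)$-measurable, so
\[
p_{i,\ell}(h)=\mathsf P_B\mathsf P_Af=\mathsf P_A\mathsf P_Bf .
\]
Thus $p_{i,\ell}$ is measurable for $\F(V_{i,\ell})$, and hence for $\F(V_{-k,\ell})$ when $k\ne i$.
For $k=i$ this holds by definition. Earlier views are functions of later ones, which gives the
claim for $\Pi_\ell$.

(b) Both $\Pi_\ell$ and $(H_{k,\ell})_{k\ne i}$ are $\F(V_{-i,\ell})$-measurable. By the tower
property, the law of $H_{i,\ell}$ given these is $p_{i,\ell}$, which is a function of $\Pi_\ell$.
Since this holds for every $i$, the histories are conditionally independent.

(c) Let $k\ne i$. The history of $k$ does not change. In an output or message step,
$V_{-k,\ell+1}$ and $V_{-k,\ell}$ are polynomial-time functions of each other, because they contain
the view of $i$. In an input step they differ by an independent symbol. In both cases
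$p_{k,\ell+1}=p_{k,\ell}$, by Prop.~\ref{prop:limit}(a) and (d). In an input or output step the view
$V_{-i}$ does not change, and a new input is uniform and independent of the past. This gives the
first two claims on $p_i$. In a message step $H_i$ does not change, and the last claim follows from
(b) and the tower property.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:local}]
Append the functions $\pi\mapsto\pi(h)$ to $\varphi$, so that matching the mean of $\varphi$ also
matches the law of $H$. Let $\Psi_\ell=\E[\varphi(\pi)\mid\Pi_\ell]$, seen as a Borel function of
$\Pi_\ell$. For a value $z$ of $\Pi_\ell$, write $p_i^z$ for its latest belief about party $i$.

\emph{A finite tree.} Fix regular conditional laws of $\Pi_{\ell+1}$ given $\Pi_\ell$. By backward
induction there are sets of \emph{good} values of $\Pi_\ell$, each of probability one, with the
following properties. At the last step, $\Psi(z)=\varphi(\bigotimes_ip_i^z)$ for good $z$. Given a
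good value $z$ at an earlier step, $\Pi_{\ell+1}$ is almost surely good, the identities of
Prop.~\ref{prop:beliefs}(c) hold, and $\Psi_{\ell+1}$ has mean $\Psi_\ell(z)$.

The mean of a bounded random vector is a finite convex combination of its values on any set of
probability one. So each good $z$ has finitely many good successors $z'$, with weights
$\lambda(z'\mid z)$, that satisfy the almost sure identities and reproduce the conditional mean of
$(p_{i,\ell+1},\Psi_{\ell+1})$, where $i$ is the active party. Starting from the constant $\Pi_0$,
this defines a finite tree. Let $\Lambda(z)$ be the product of the weights on the path to $z$.

\emph{The protocol.} The transcript is a path in this tree. Suppose that the current node is $z$
and that the active party $i$ has history $h_i$.
\begin{itemize}[nosep]
\item In an input step there is only one successor, and nothing is posted.
\item In a message step, $i$ posts $z'$ with probability $\lambda(z'\mid z)\,p_i^{z'}(h_i)/p_i^z(h_i)$.
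\item In an output step, $i$ posts $z'$ with probability $\lambda(z'\mid z)$. It then outputs $o$
with probability $p_i^{z'}(h_i,o)/p_i^z(h_i)$.
\end{itemize}
By Prop.~\ref{prop:beliefs}(c) these are probability distributions. They depend only on $h_i$ and
the transcript. When $p_i^z(h_i)=0$ the party may act arbitrarily. The beliefs about the other
parties do not move, so by induction the reference execution reaches node $z$ with histories $h$
with probability
\[
\Lambda(z)\prod_ip_i^z(h_i).
\]
Hence $\pi^*=\bigotimes_ip_i^z$ at a leaf $z$, and
$\E\varphi(\pi^*)=\sum_{\text{leaves}}\Lambda(z)\Psi(z)=\Psi_0=\E\varphi(\pi)$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:privacy}]
Take a limit space along some $I'\subseteq I$. For each tuple in the list, let $\varphi$ have the
component
\[
\varphi_{\mu,\mu'}(\pi)=\Big(\sum_h\pi(h)\big(w_\mu(h)-e^\varepsilon w_{\mu'}(h)\big)\Big)_+ .
\]
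The event $S=\{\varphi_{\mu,\mu'}(\pi)>0\}$ belongs to $\F(V_{-i})$ by Prop.~\ref{prop:beliefs}(a).
Since $\pi$ is the law of $H$ given $\Pi$, \eqref{eq:limitdp} gives
$\E\varphi_{\mu,\mu'}(\pi)=\PP_\mu(S)-e^\varepsilon\PP_{\mu'}(S)\le\delta$. Apply
Thm.~\ref{thm:local}. By~\eqref{eq:density}, $\E\varphi_{\mu,\mu'}(\pi^*)$ is the maximum of
$P_\mu(S)-e^\varepsilon P_{\mu'}(S)$ over sets $S$ of transcripts of the local protocol. The laws of
$H$ agree in the reference execution, so by~\eqref{eq:density} they agree in every environment.
\end{proof}

\section{REGRET WITH AND WITHOUT OBLIVIOUS TRANSFER}\label{app:regret}

\subsection{The Minimax Regret (Proof of Thm.~\ref{thm:main})}

By~\eqref{eq:density}, the regret in each environment is a linear function of the reference law of
$H$, with uniformly bounded coefficients. So the worst-case regret is a continuous function of this
law.

\emph{The bound $\Rcen\le\Rpoly\le\Renc$.} Take a protocol that is private along $I$, and a limit
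space along a subset of $I$. In the limit law of $H$, each input is uniform and independent of the
past. The conditional laws of the actions therefore define a central algorithm with the limiting
regret. It is jointly private by~\eqref{eq:limitdp}, since $(a_t)_{t\ne i}$ is
$\F(V_{-i})$-measurable. The second inequality holds by definition.

\emph{Rounding.} A central algorithm or a local protocol is described by finitely many conditional
probabilities. With probability $\eta$, replace it by one that ignores the data. In the local case
the server posts this coin. This improves $\delta$ to $(1-\eta)\delta$ and adds at most $2T\eta$ to
the regret. Since $\delta>0$, the probabilities can then be rounded to dyadic numbers while keeping
$(\varepsilon,\delta)$-privacy, with an arbitrarily small change in regret. So we may assume that
they are dyadic.

\emph{The bound $\Renc\le\Rloc$.} A dyadic local protocol is efficient and bounded-round. Under a
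data set, the event that a given transcript occurs is an intersection of conditions on the separate
tapes and data of the parties. Hence the law of $V_{-i}$ given the transcript does not depend on the
data of user $i$, and~\eqref{eq:cdp} holds.

\emph{With OT.} Evaluate a dyadic central algorithm by Thm.~\ref{thm:gmw}. Under a data set,
$V_{-i}$ can be simulated from $(a_t)_{t\ne i}$ and the data of the other users. Joint privacy thus
gives~\eqref{eq:cdp} along $I$, and the regret converges to that of the algorithm. So
$\Rpoly\le\Rcen$ if io-OT exists, and $\Renc\le\Rcen$ if the OT is bounded-round. This also proves
the first part of Thm.~\ref{thm:poly}.

\emph{Without bounded-round OT.} Apply Cor.~\ref{cor:privacy} to the finite list of all users and
all pairs of neighbors. It turns every private bounded-round protocol into a private local protocol
with the limiting regret. So $\Rloc\le\Renc$. \qed

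\subsection{Lower Bound for Any Number of Rounds (Proof of Thm.~\ref{thm:poly})}

Assume that io-OT does not exist. Take a protocol that is private along $I$, and a limit space along
a subset of $I$. Let
\[
\Delta=\min\Big\{\frac1{2\sqrt d},\ \frac{d}{7\varepsilon\sqrt T}\Big\},\qquad
\theta\in\{\pm\Delta\}^d .
\]
Round $t$ costs $2\Delta$ when $a_t\ne\operatorname{sign}\theta_{j_t}$. The environment with
parameter $\theta$ is a mixture of data sets: user $i$ independently draws $(j_i,\xi_i)$, where
$\xi_i\in\{\pm1\}$ has mean $\theta_{j_i}$, and her reward for arm $a$ is $a\xi_i$.

Fix $t$ and $j$. Stop the protocol just after $a_t$ is output, and let $\Pi$ be the list of beliefs
at that time. The stopped protocol is still private. Let $\PP_\theta$ be the limit measure for the
environment $\theta$ with $j_t$ fixed to $j$. Let $\PP_0$ be the same measure with $\theta_j$
replaced by $0$. The density of $\PP_0$ is a product of functions of the separate histories. By
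Prop.~\ref{prop:beliefs}(b), the histories are therefore independent given $\Pi$ under $\PP_0$.

\emph{Likelihood.} For $i<t$, set $\zeta_i=a_ir_i\one\{j_i=j\}$ and $z_i=\E_0[\zeta_i\mid\Pi]$. Then
$|z_i|\le1$ and $\E_0z_i=0$. We have $d\PP_\theta/d\PP_0=\prod_{i<t}(1+\theta_j\zeta_i)$. By
conditional independence, the likelihood ratio of the pair $(\Pi,a_t)$ is
$\prod_{i<t}(1+\theta_jz_i)$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the laws of this pair
satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_0\,\|\,\PP_\theta)\le\Delta^2\sum_{i<t}\E_0z_i^2 .
\end{equation}

\emph{Privacy.} Let $Q$ be the law of $\Pi$ under $\PP_0$, and let $Q_\pm$ be its law when
$(j_i,\xi_i)$ is fixed to $(j,\pm1)$. By Prop.~\ref{prop:beliefs}(a), \eqref{eq:limitdp} applies to
events about $\Pi$. Averaging it over data sets gives
\[
e^{-\varepsilon}Q(S)-\delta\le Q_\pm(S)\le e^\varepsilon Q(S)+\delta .
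\]
With $\beta=\sinh(\varepsilon)/d$, it follows that
\[
\big|\E_0[z_i\one\{\Pi\in S\}]\big|=\frac{|Q_+(S)-Q_-(S)|}{2d}\le\beta\,Q(S)+\frac\delta d .
\]
Choosing the events $\{z_i>\beta\}$ and $\{z_i<-\beta\}$ gives $\E_0(|z_i|-\beta)_+\le2\delta/d$.
Since $|z_i|\le1$, we have $z_i^2\le\beta^2+2(|z_i|-\beta)_+$. Hence
\[
\E_0z_i^2\le\frac{\sinh^2\varepsilon}{d^2}+\frac{4\delta}d\le\frac{6\varepsilon^2}{d^2}.
\]

\emph{Regret.} The right side of~\eqref{eq:kl} is at most $6/49<1/8$. By Pinsker's inequality, the
laws of $a_t$ for $\theta_j=\Delta$ and for $\theta_j=-\Delta$ are both within $1/4$ of its law under
$\PP_0$ in total variation. The two probabilities of choosing the wrong arm thus sum to at least
$1/2$. Averaging over $\theta$ and $j$, user $t$ chooses the wrong arm with probability at least
$1/4$. So some $\theta$ has limiting regret at least
\[
\frac{T\Delta}2\ge\frac1{14}\min\Big\{\frac T{\sqrt d},\ \frac{d\sqrt T}\varepsilon\Big\}.
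\]
This completes the proof. \qed

\section{SECURE FUNCTION EVALUATION}\label{app:sfe}

\begin{proof}[Proof of Cor.~\ref{cor:sfe}]
Assume that bounded-round io-OT does not exist, and take a limit space along a subset of the given
set. The limit law of the outputs given the inputs is that of the functionality. Let $h,h'$ be
histories of positive probability, without padding symbols, that agree on Bob's input and output.
Let $B$ be Bob's view. For every test $\D$, the conditional means of $[\D,B]$ given $H=h$ and given
$H=h'$ are equal. Indeed, both are the limiting probability that $\D$ accepts the view simulated
from Bob's input and output.

By Prop.~\ref{prop:limit}(b), the two conditional measures agree on $\F(B)$. By
Prop.~\ref{prop:beliefs}(a), they agree on events about $\Pi$. Their densities with respect to the
law of $\Pi$ are $\pi(h)/\PP(H=h)$ and $\pi(h')/\PP(H=h')$. So the function
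\[
\varphi_{h,h'}(\pi)=\Big|\frac{\pi(h)}{\PP(H=h)}-\frac{\pi(h')}{\PP(H=h')}\Big|
\]
has mean zero. Apply Thm.~\ref{thm:local} to all these functions and to their analogues for Alice.
The local protocol computes the functionality exactly, and $\varphi_{h,h'}(\pi^*)=0$ almost surely.
Its transcript therefore has the same law given $H=h$ as given $H=h'$, which is perfect security.
\end{proof}

\end{document}
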